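# Confidence Balls Centered at $C_p$ Selections, With or Without Ties

Claude

*Autonomous unpublished manuscript*

Beran's coverage theorem for a confidence ball centered at a variable-selection estimator assumes that the candidates are unions of a fixed number $m$ of intervals and that the limiting risk has a unique minimizer. This paper removes uniqueness and lets $m$ grow. The center is the ordinary $C_p$ estimator, and the radius is corrected for the margin by which the selected candidate wins. Uniformly over signals of bounded average energy, the corrected ball has asymptotically exact coverage and geometric loss twice the root of the oracle risk. This holds for the class of all unions of $m=o(n)$ intervals when the variance is known, or is estimated independently on about $bn$ degrees of freedom with $b>2$. With either of Beran's variance estimators, under his conditions on them, it holds for any $\exp\{o(n^{1/9})\}$ candidates after a small randomization of the radius. For fixed $m$, the normalized squared radius retains root-$n$ accuracy.

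*Key words and phrases.* Coverage probability, $C_p$-estimator, excess optimism, geometric loss, selective inference.

## 1. Introduction

An estimator chosen to minimize estimated risk tends to look better than it is. When one candidate clearly dominates, this optimism is negligible, and a confidence set may treat the choice as if it had been made in advance. When several candidates are nearly tied, the optimism is at least as large as the sampling error of the risk estimate. Its size then depends on risk differences that the data cannot resolve.

We study this difficulty in the setting of Beran (1994). After a fixed rotation, we observe $X\sim N(\xi,\sigma^2I_n)$. For $A\subset\{1,\dots,n\}$, the candidate estimator $X_A$ keeps the coordinates in $A$ and sets the others to zero. The data choose $A$ from a class $\mathcal A$. We seek a ball about the chosen estimator that covers $\xi$ with probability tending to $\alpha$. Its *geometric loss* is $n^{-1/2}$ times the sum of its radius and the distance from its center to $\xi$.

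Theorem 3.3 of Beran (1994) gives a bootstrap ball with limiting coverage $\alpha$ and limiting geometric loss twice the root of the least risk. The candidates there are unions of at most $m$ intervals, with $m$ fixed. The normalized risks must converge, and their limit must have a unique minimizer and a positive minimum. That paper treats a shrink-bootstrap selection and the $C_p$ selection in parallel; see also Beran (1996). We use the $C_p$ selection.

Later work handles ties by changing the problem. Beran and Dümbgen (1998) obtained correct asymptotic coverage for convex classes of linear estimators, which selection classes are not. Bellec and Zhang (2021) treated differentiable estimators. Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006) guarantee coverage at least $\alpha$, using tests, special centers, or sample splitting. Rohde and Dümbgen (2013) allow ties, but their target is the set of optimal candidates. Exact coverage can also be forced by adding to the radius a noise much larger than its error, at the cost of the root-$n$ accuracy of Beran's ball.

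Our correction uses the truncated normal pivot of Lee et al. (2016), which Andrews, Kitagawa and McCloskey (2024) developed for inference on winners. Yang et al. (2016) applied radial conditioning to norms of projections. Tian and Taylor (2017) gave asymptotic theory for affine selection rules, assuming a lower bound on the width of the truncation interval. These results do not settle the present problem. The loss contains $|X-\xi|^2$, so the direction along which one should condition depends on $\xi$. Moreover, competitors may differ from the winner in a single coordinate, and no Gaussian approximation applies to such differences.

Section 2 defines the selection margins and shows that interval classes have few edge directions, however many members they have. Section 3 gives the corrected ball and two coverage theorems for signals of bounded average energy. The first reaches every $m=o(n)$, under a restriction on the variance estimator. The second covers both of Beran's variance estimators, for smaller classes. Section 4 contains the proofs.

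## 2. Selection Margins

Dependence on $n$ is mostly suppressed. Limits are taken along arbitrary sequences $(\xi,\sigma,\mathcal A)$ that satisfy the stated conditions, so the conclusions are uniform in the signal. We assume Condition C and one of D0, D1, D2.

**C.** For some constant $c$, $|\xi|^2\le cn\sigma^2$.

**D0.** The variance is known and $\hat\sigma^2=\sigma^2$.

**D1.** $\hat\sigma^2=[2(n-1)]^{-1}\sum_{i=2}^n(X_i-X_{i-1})^2$, and $\sum_{i=2}^n(\xi_i-\xi_{i-1})^2=o(n^{1/2}\sigma^2)$.

**D2.** $\hat\sigma^2$ is independent of $X$, and $b_n\hat\sigma^2/\sigma^2$ is chi-squared with $b_n$ degrees of freedom, where $b_n/n\to b\in(0,\infty)$.

The loss, risk and $C_p$ criterion of a candidate are
$$
L(A)=|X_A-\xi|^2,\quad R(A)=\sigma^2|A|+|\xi_{A^c}|^2,\quad \hat R(A)=|X_{A^c}|^2+\hat\sigma^2(2|A|-n).
$$
Let $\hat A$ be the almost surely unique minimizer of $\hat R$ over $\mathcal A$. Put $T(A)=L(A)-\hat R(A)$ and $\rho_n=n^{-1}\min_{\mathcal A}R$.

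Write $\kappa=2|A|/n-1$. Let $(k,h)$ equal $(0,0)$ under D0, $(-1,0)$ under D1, and $(2n/b_n,\,2\kappa n/b_n)$ under D2. For fixed $A$, the variance of $T(A)$ is estimated by
$$
\hat\tau^2(A)=n\hat\sigma^4(2+k\kappa^2)+4\hat\sigma^2\big[|X_{A^c}|^2-\hat\sigma^2|A^c|\big]_+ . \tag{2.1}
$$
The value $k=-1$ agrees with the limit (4.16) in Beran (1994), although display (3.8) there prints the opposite sign.

The *uncorrected ball* $C_n^0$ has center $X_{\hat A}$ and squared radius $\hat R(\hat A)+\hat\tau(\hat A)z_\alpha$, where $z_\alpha=\Phi^{-1}(\alpha)$. It is the normal approximation to Beran's bootstrap ball.

*Failure at ties.* Let $\sigma=1$ be known and let every $\xi_i=1$. Divide the coordinates into $m$ equal blocks, and let $\mathcal A$ consist of all unions of blocks. Every candidate has risk $n$. A block is dropped when its sum of $X_i^2-2$ is negative, and it then contributes $-2\sum\{X_i(X_i-1)-1\}$ to $T(\hat A)$; see (4.1). The two block sums are positively correlated. By the central limit theorem, $n^{-1/2}T(\hat A)$ has a limit law whose mean is a positive multiple of $m^{1/2}$ and whose variance is bounded in $m$. The limiting coverage of $C_n^0$ is therefore $O(1/m)$.

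*Margins.* Let $\theta\ge0$, and let $\{\zeta_A\}$ be independent standard exponential variables, independent of the data. Let $\tilde A$ minimize $\tilde R(A)=\hat R(A)-\theta\hat\sigma^2\zeta_A$. When $\theta=0$, there is no randomization and $\tilde A=\hat A$. With $h$ and $\hat\tau$ evaluated at $\tilde A$, define for $B\ne\tilde A$
$$
G_B=\tilde R(B)-\tilde R(\tilde A),\qquad N_B=(1+h)|X_{\tilde A\setminus B}|^2+(3-h)|X_{B\setminus\tilde A}|^2 . \tag{2.2}
$$
The *margins* are
$$
\hat a_1=\frac{\hat\tau}{\hat\sigma^2}\min_{N_B>0}\frac{G_B}{N_B},\qquad 
\hat a_2=\frac{\hat\tau}{\hat\sigma^2}\min_{N_B<0}\frac{G_B}{|N_B|}, \tag{2.3}
$$
where an empty minimum is infinite. For example, suppose $h=\theta=0$. Multiply the retained $X_i^2$ by $1-s$ and the discarded ones by $1+3s$, holding $\hat\sigma^2$ fixed. Then $\hat a_1\hat\sigma^2/\hat\tau$ is the first $s$ at which the selection changes, and $\hat a_2=\infty$.

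*Complexity.* Let $V$ be the larger of 1 and the Vapnik–Chervonenkis dimension of $\mathcal A$. Call $A$ and $B$ *adjacent* if their indicator vectors span an edge of the convex hull of $\{1_A:A\in\mathcal A\}$. Let $\mathcal E$ be the set of vectors $1_A-1_B$ with $A$ and $B$ adjacent. Always $|\mathcal E|\le|\mathcal A|^2$, but $\mathcal E$ can be far smaller. Let $\mathcal S(m)$ be the class of all unions of at most $m$ intervals of $\{1,\dots,n\}$.

**Proposition 2.1.** *For $\mathcal A=\mathcal S(m)$ and every $m$, $|\mathcal E|\le(n+1)^4$.*

## 3. Confidence Sets

For $a_1,a_2\in(0,\infty]$, put
$$
U(t;a_1,a_2)=\frac{\Phi(t)-\Phi(t-a_1)}{\Phi(t+a_2)-\Phi(t-a_1)}. \tag{3.1}
$$
This function increases from 0 to 1 in $t$. Fix $\alpha\in(0,1)$, and let $q(a_1,a_2)$ solve $U(q;a_1,a_2)=\alpha$. With $\hat q=q(\hat a_1,\hat a_2)$, the *corrected ball* is
$$
C_n=\{y\in\mathbb R^n:|X_{\hat A}-y|^2\le\hat r\},\qquad \hat r=\hat R(\hat A)+\hat\tau\hat q . \tag{3.2}
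$$
It is empty if $\hat r<0$. Its center does not depend on $\theta$. Its geometric loss is $GL_n=n^{-1/2}\{L(\hat A)^{1/2}+\hat r_+^{1/2}\}$.

**Theorem 3.1.** *Suppose that Condition C holds, together with D0, or with D2 and $b>2$. Suppose that*
$$
\log|\mathcal A|=o(n),\qquad \log(1+|\mathcal E|)=o(n^{1/2}). \tag{3.3}
$$
*Take $\theta=0$. Then*
$$
\lim_{n\to\infty}P(C_n\ni\xi)=\alpha \tag{3.4}
$$
*and*
$$
\hat r=L(\hat A)+O_p\big(\sigma^2(nV)^{1/2}\big),\qquad GL_n=2\rho_n^{1/2}+O_p\big(\sigma(V/n)^{1/4}\big). \tag{3.5}
$$
*Moreover, $\limsup P(C_n^0\ni\xi)\le\alpha$, and $P(C_n^0\ni\xi)\to\alpha$ if and only if $\hat q\to z_\alpha$ in probability.*

Thus the correction vanishes exactly when it is not needed. Since $\mathcal S(m)$ has $V\le2m$ and $\log|\mathcal S(m)|=O(m\log(en/m))$, Proposition 2.1 gives the following.

**Corollary 3.1.** *Under Condition C and the variance assumptions of Theorem 3.1, conclusions (3.4) and (3.5) hold for $\mathcal A=\mathcal S(m)$, with $V\le 2m$, whenever $1\le m=o(n)$.*

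The next theorem admits every variance estimator and candidate class considered by Beran (1994).

**Theorem 3.2.** *Suppose that Condition C and one of D0, D1, D2 hold, and that $\log|\mathcal A|=o(n^{1/9})$. Take $\theta=n^{2/9}$. Then (3.4) and (3.5) hold. If, in addition, Condition C1 of Beran (1994) holds and the limiting risk has a unique minimizer, then $\hat q\to z_\alpha$ in probability.*

*Remarks.* For the $C_p$ center, Theorem 3.2 yields both conclusions of Beran's Theorem 3.3 without convergence of the risks, uniqueness of the minimizer, or positivity of the minimum. Under his hypotheses it reproduces his critical value asymptotically. The set $\hat A$ also minimizes his shrink-bootstrap criterion whenever $|X_{\hat A^c}|^2\ge\hat\sigma^2|\hat A^c|$. We make no claim about that criterion otherwise.

The range $m=o(n)$ cannot be enlarged in the conclusion $GL_n=2\rho_n^{1/2}+o_p(\sigma)$. If $\xi=0$ and $m\asymp n$, then $\rho_n=0$, whereas $L(\hat A)\ge\sum_{i\le m}(X_i^2-2\hat\sigma^2)_+$ has order $n\sigma^2$. For bounded $V$, the error in $\hat r$ has the best order possible in general, since honest confidence sets cannot have diameter $o_p(\sigma n^{1/4})$ (Li 1989).

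We do not claim that the dependence on $V$ or the exponent $1/9$ is optimal. The full range $m=o(n)$ is not proved under D1, or under D2 with $b\le2$. The bounds (3.5) hold in probability, and conditional intervals can have infinite expected length (Kivaranovic and Leeb 2021).

## 4. Proofs

By equivariance, take $\sigma=1$, and write $S=\hat\sigma^2$. Under D2, append $b_n$ coordinates with mean zero, so that $S=b_n^{-1}\sum_{i>n}X_i^2$. Complements remain relative to $\{1,\dots,n\}$. Put $\epsilon=X-\xi$ and $H=\log(n|\mathcal A|)$. The letter $C$ denotes constants independent of $n$, and $n$ is large.

For a pair $A,B$, write
$$
e=1_A-1_B,\quad \bar e=|A|-|B|,\quad x_e=x_{A\triangle B},\quad D=\sum_{i\in A\triangle B}(1+\xi_i^2).
$$
Direct calculation gives
$$
T(A)=\sum_{i\le n}(\epsilon_i^2-1)-2\sum_{i\in A^c}(X_i\epsilon_i-1)-\kappa n(S-1), \tag{4.1}
$$
$$
G_{AB}:=\hat R(B)-\hat R(A)=\sum e_iX_i^2-2S\bar e,\qquad T(A)-T(B)=2\sum e_iX_i\epsilon_i-2S\bar e. \tag{4.2}
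$$

We use two standard inequalities. First, if $f=\epsilon\cdot Q\epsilon+\ell\cdot\epsilon+\text{const}$ with $Q$ symmetric, then
$$
P\big[|f-Ef|>C\{(u\operatorname{Var}f)^{1/2}+u\|Q\|\}\big]\le2e^{-u},\qquad u>0; \tag{4.3}
$$
see, for example, Rohde and Dümbgen (2013). Second, for independent centered $Y_i$, symmetrization and the entropy bound for Vapnik–Chervonenkis classes give
$$
E\max_{A\in\mathcal A}\Big|\sum_{i\in A}Y_i\Big|\le C\Big(V\sum EY_i^2\Big)^{1/2} \tag{4.4}
$$
(van der Vaart and Wellner 1996, Sections 2.2, 2.3 and 2.6).

Since $S-1=O_p(n^{-1/2})$, (4.4) shows that $L-R$, $\hat R-R$ and $T$ are $O_p((nV)^{1/2})$ uniformly on $\mathcal A$. Also $\hat\tau$ has exact order $n^{1/2}$ in probability. Hence (3.5) follows once $\hat q=O_p(V^{1/2})$. Further, (3.4) follows once
$$
\hat U=U\big(T(\hat A)/\hat\tau;\hat a_1,\hat a_2\big)
$$
is shown to be asymptotically uniform, because $\xi\in C_n$ if and only if $\hat U\le\alpha$.

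**Lemma 1.** *(i) We have $0<\partial U/\partial t\le1/2$, $\ U(t;a,\infty)\le a(1+t_+)$, and $|q(a_1,a_2)|\le C(1+1/a_1+1/a_2)$.*

*(ii) Let $K\ge1$, $|t|\le K$, and $p(a)=\int_0^a\phi(t+r)\,dr$. Then*
$$
ap'(a)\le CK^2p(a),\qquad a^2p'(a)\le CK^3p(a),\qquad p(a)-p(4K)\le Ce^{-K^2}p(a).
$$

*Proof.* Let $Z$ have density proportional to $\phi(t+r)$ on $(-a_1,a_2)$. Then $U=P(Z\le0)$ and $\partial U/\partial t=-\operatorname{Cov}(1\{Z\le0\},Z)$. The first claim follows because a standard normal law truncated to an interval has variance at most 1. The second follows from $\phi(t)/(1-\Phi(t))\le1+t_+$. For $t>0$,
$$
(1-U)/U\le e^{1/2}/(e^{t\min(a_1,1)}-1).
$$
This and the symmetric bound for $t<0$ give the third claim.

For (ii), if $a\le4K$ then $p(a)\ge C^{-1}\min(a,1/K)p'(a)$. If $a\ge4K$ then $p'(a)\le\phi(t)e^{-a^2/4}$ and $p(a)\ge\phi(t)/(CK)$. ∎

**Proof of Proposition 2.1.** Let $A,B\in\mathcal S(m)$, and let $I_1,\dots,I_p$ be the maximal intervals on which $e$ is constant and nonzero. For $J\subset\{1,\dots,p\}$, let $A_J$ agree with $B$ on $\bigcup_{j\in J}I_j$ and with $A$ elsewhere.

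The number of runs in a set is $\nu(A)=|A|-\#\{i:i,i+1\in A\}$. Ignoring consecutive pairs that straddle two of the $I_j$ gives
$$
\nu(A_J)\le\nu(A)+\sum_{j\in J}d_j ,
$$
with equality when $J$ is empty or full. Here $\pm d_j$ is one minus the number of neighbors of $I_j$ in $A\cap B$, so $d_j\in\{-1,0,1\}$.

Suppose $p\ge3$. Then some nonempty proper $J$ has $\sum_Jd_j$ between $0$ and $\nu(B)-\nu(A)$. Indeed, take a zero $d_j$, or two of opposite sign, or any single $d_j$ if all are equal. The complement of $J$ has the same property. Thus $A_J$ and $A_{J^c}$ lie in $\mathcal S(m)$, differ from $A$ and $B$, and have indicators summing to $1_A+1_B$. So $A$ and $B$ are not adjacent. Every edge direction therefore consists of at most two signed intervals. ∎

**Proof of Theorem 3.1.** We split $T(A)$ into a part generated by an observable motion of the data and a remainder that does not depend on $A$.

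*Step 1: Decomposition.* For a vector field $u$, write $\delta u=\epsilon\cdot u-\operatorname{div}u$ and $\partial_u=u\cdot\nabla$. Let $\lambda_i$ equal $1/2$ on $A$, $-3/2$ on $A^c$, and $-h/2$ for $i>n$. Define
$$
v_A(x)=(\lambda_ix_i)_i,\qquad z(x)=\big((\epsilon_i-x_i/2)1\{i\le n\}\big)_i .
$$
By (4.1), $T(A)=\delta v_A+\delta z$. Put
$$
\Gamma_1=\frac1n\sum_{i\le n}\lambda_i^2(x_i^2+1)+\frac{h^2b_n}{2n},\qquad 
\Gamma_2=\frac1{2n}\sum_{i\le n}\lambda_i(3-x_i^2),\qquad \Gamma_3=\frac12+\frac{|\xi|^2}{4n},
$$
omitting the term in $b_n$ under D0. Let $\Gamma=\Gamma_1+2\Gamma_2+\Gamma_3$ and
$$
\Theta_A=(n^{-1/2}\delta v_A,\;n^{-1/2}\delta z,\;\Gamma_1,\Gamma_2),\quad g_1=(\Gamma_1,\Gamma_2,0,0),\quad g_2=(\Gamma_2,\Gamma_3,0,0).
$$
An omitted subscript means $A=\hat A$.

Let $H'=\log\{n(1+|\mathcal E|)\}$, and let $\mathcal G$ be the compact set on which both of the following hold.

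(a) For each $A$, the sums of $\epsilon_i^2-1$ and of $\xi_i\epsilon_i$ over each of the blocks $A$, $A^c$, $\{i>n\}$ have modulus at most $C(nH)^{1/2}$, which is $o(n)$.

(b) For each $e\in\mathcal E$, the quantities $T(A)-T(B)$, $|x_e|^2-D$ and $|\epsilon_e|^2-|A\triangle B|$ have modulus at most $C\{(H'D)^{1/2}+H'\}$.

By (4.2), the quantities in (b) depend on the pair only through $e$. By (4.3), we may arrange $P(\mathcal G^c)\le n^{-3}$.

Let $\chi(x)=[1-n\operatorname{dist}(x,\mathcal G)]_+$. On its support, (a) and (b) hold with a larger $C$, while $|x|\le Cn^{1/2}$ and $S=1+o(1)$. The derivatives of $\delta v_A$ and $\delta z$ in $x_i$ are $\lambda_i(x_i+\epsilon_i)$ and, for $i\le n$, $(3\epsilon_i-x_i)/2$. Hence (a) gives, uniformly on this support,
$$
n^{-1/2}\partial_v\Theta=g_1+o(1),\qquad n^{-1/2}\partial_z\Theta=g_2+o(1),\qquad \hat\tau^2/n=\Gamma+o(1). \tag{4.5}
$$

*Step 2: The remainder carries little flux across selection boundaries.* Let $\mathcal C_A$ be the open set on which $A$ is the unique minimizer of $\hat R$. Up to a term free of $A$, the criterion is $-\sum_{i\in A}(x_i^2-2S)$. The map $x\mapsto(x_i^2-2S)_{i\le n}$ is a submersion off the coordinate hyperplanes, and no $G_{AB}$ vanishes identically on such a hyperplane. Also, three distinct indicator vectors are never collinear. Consequently, up to a set of zero surface measure, $\partial\mathcal C_A$ is the union of the faces $\Sigma_{AB}$ on which exactly $A$ and an adjacent $B$ are minimizers.

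Let $\pi$ be surface measure on these faces, multiplied by the density of $X$ and divided by $|\nabla G_{AB}|$. For affine fields $u_A$ and compactly supported Lipschitz functions $F_A$, the divergence theorem gives
$$
E[F\,\delta u-\partial_uF]=\sum_{A,B}\int_{\Sigma_{AB}}F_A\,\partial_{u_A}G_{AB}\,d\pi . \tag{4.6}
$$
Mikkelsen and Hansen (2018) used such boundary forms of Stein's identity to compute degrees of freedom.

On $\Sigma_{AB}$ we have $2S\bar e=\sum e_ix_i^2$. Therefore
$$
\partial_{v_A}G_{AB}=N_B\ge|x_e|^2/C,\qquad \partial_zG_{AB}=T(A)-T(B). \tag{4.7}
$$
The inequality holds because $h=0$ under D0, while $|h|\le2n/b_n\to2/b<1$ under D2.

On the part of $\Sigma_{AB}$ in the support of $\chi$, we claim that
$$
|T(A)-T(B)|\le CH'^{1/2}|x_e|,\qquad |\Theta_A-\Theta_B|\le C(H'/n)^{1/2}|x_e|. \tag{4.8}
$$
If $D$ exceeds a large multiple of $H'$, then (b) gives $|x_e|^2\ge D/2$, and the first bound follows. Otherwise (b) gives $|z_e|^2\le CH'$, and $|\partial_zG_{AB}|\le2|x_e||z_e|$. For the second bound, note that $\delta v_A-\delta v_B=T(A)-T(B)$. Since $|\bar e|\le C|x_e|^2$, the jumps in $\Gamma_1$ and $\Gamma_2$ are at most $C|x_e|^2/n\le Cn^{-1/2}|x_e|$.

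Fix $f\in C_c^1(\mathbb R^4)$, and choose a nonnegative $\bar f\in C_c^1(\mathbb R^4)$ equal to 1 on the support of $f$. Apply (4.6) with $u=v$ and $F=\chi\bar f(\Theta)$. Terms containing $\nabla\chi$ are $o(1)$, because $|\nabla\chi|\le n$ and $\nabla\chi=0$ almost everywhere on $\mathcal G$. By (4.5) and (4.7),
$$
\sum_{A,B}\int_{\Sigma_{AB}}\chi\,\bar f(\Theta_A)|x_e|^2\,d\pi\le Cn^{1/2}. \tag{4.9}
$$

Next take $u=z$ and $F=\chi f(\Theta)$. Since $z$ is the same on both sides of each face, the right side of (4.6) equals
$$
\frac12\sum_{A,B}\int_{\Sigma_{AB}}\chi\{f(\Theta_A)-f(\Theta_B)\}\{T(A)-T(B)\}\,d\pi .
$$
Now $|f(\Theta_A)-f(\Theta_B)|\le C|\Theta_A-\Theta_B|\{\bar f(\Theta_A)+\bar f(\Theta_B)\}$. By (4.8) and (4.9), the last display is $O(H')=o(n^{1/2})$. Dividing by $n^{1/2}$ and using (4.5),
$$
E\big[n^{-1/2}\delta z\,f(\Theta)-g_2\cdot\nabla f(\Theta)\big]\to0 . \tag{4.10}
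$$

*Step 3: An exact identity for the margin.* Put $w=\min_BG_B/N_B$, so that $\hat a_1=\hat\tau w/S$ and $\hat a_2=\infty$. For $0<s<1/4$, multiply $x_i^2$ by $1-s(1+h)$ on $A$ and by $1+s(3-h)$ on $A^c$. Then multiply every $x_i^2$ by $1+sh$. This map turns $G_{AB}$ into $(1+sh)(G_{AB}-sN_B)$. Its inverse $\varphi_s$ therefore carries $\mathcal C_A$ onto $\mathcal C_A\cap\{w>s\}$. Changing variables in each cell gives
$$
E[F(X)1\{w>s\}]=E[F(\varphi_sX)\Lambda_s]. \tag{4.11}
$$
Here $\varphi_s$ multiplies $x_i$ by $e^{u_i}$, where $u_i=s\lambda_i+O(s^2)$ is constant on each block, and
$$
\log\Lambda_s=\sum_i\{u_i-(e^{u_i}-1)x_i\epsilon_i-(e^{u_i}-1)^2x_i^2/2\}.
$$
For $s\le Cn^{-1/2}$ and $|x|\le Cn^{1/2}$, it follows that
$$
\log\Lambda_s=-s\,\delta v+O(ns^2),\qquad \delta v(\varphi_sx)=\delta v(x)+O(ns). \tag{4.12}
$$
On $\mathcal G$, for $s=rn^{-1/2}$ with $r$ fixed, (a) sharpens this to
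$$
\log\Lambda_s=-s\,\delta v-r^2\Gamma_1/2+o(1),\qquad \Theta(\varphi_sx)=\Theta(x)+rg_1+o(1). \tag{4.13}
$$

Since $E\Lambda_s\le1$, (4.12) shows that $n^{-1/2}\delta v$ is bounded below in probability. The other components of $\Theta$ are tight. Thus every subsequence has a further subsequence along which $\Gamma_3$ converges and
$$
\big(\Theta,\;n^{1/2}w,\;w[\delta v]_+\big)\Rightarrow\big((t_1,t_2,\Gamma_1,\Gamma_2),\;\omega,\;\eta\big),
$$
with $t_1\in(-\infty,\infty]$ and $\omega,\eta\in[0,\infty]$. We keep the symbol $\Theta$ for the limit. It suffices to prove that the limit of $\hat U$ is uniform on each of the events $\{t_1<\infty\}$ and $\{t_1=\infty\}$.

In the next two steps, the function $F$ in (4.11) is multiplied by the indicator of a ball of radius $Cn^{1/2}$ that contains $\mathcal G$ and its images under $\varphi_s$. By (4.12), the resulting integrands are bounded, so $\mathcal G^c$ contributes $o(1)$.

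*Step 4: The event $t_1<\infty$.* Let $f\in C_c^1(\mathbb R^4)$, extended by zero to $t_1=\infty$. By (4.11) and (4.13), for all but countably many $r>0$,
$$
E[f(\Theta)1\{\omega>r\}]=E\big[f(\Theta+rg_1)e^{-rt_1-r^2\Gamma_1/2}\big]. \tag{4.14}
$$
By (4.10), $E[g_2\cdot\nabla f-t_2f]=0$ for every such $f$. The function $f_r(\Theta)=f(\Theta+rg_2)e^{-rt_2-r^2\Gamma_3/2}$ satisfies $\partial f_r/\partial r=g_2\cdot\nabla f_r-t_2f_r$. Hence $Ef_r=Ef$. Applying this identity to the integrand on the right of (4.14) yields
$$
E[f(\Theta)1\{\omega>r\}]=E\big[f(\Theta+rg_1+rg_2)e^{-r(t_1+t_2)-r^2\Gamma/2}\big]. \tag{4.15}
$$
This is an equality of measures, so it extends to nonnegative measurable $f$.

Condition on $t_1<\infty$ and on $\Gamma$, which is at least 2. Put $y=(t_1+t_2)/\Gamma^{1/2}$ and $a=\omega\Gamma^{1/2}$. These are the limits of $T(\hat A)/\hat\tau$ and $\hat a_1$. Write the conditional law of $y$ as $\phi(y)\mu(dy)$. Then (4.15) says that
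$$
P(y\in dy,\;a>r)=\phi(y)\,\mu(dy-r)
$$
for a dense set of $r$, and hence for all $r\ge0$ by right continuity.

In particular, every right translate of $\mu$ is dominated by $\mu$. So $\mu$ has a nondecreasing density $g$, which we take to be left continuous. It follows that
$$
P(y\in dy,\;y-a<u)=\phi(y)g(u)\,dy\qquad(u\le y).
$$
Thus, given $y-a$, the variable $y$ is standard normal conditioned to exceed $y-a$. Consequently $U(y;a,\infty)$ is uniform.

*Step 5: The event $t_1=\infty$.* Let $\Psi$ be smooth, with $\Psi=0$ on $(-\infty,0]$ and $\Psi'$ compactly supported in $(0,\infty)$. Put $\psi(u)=u\Psi'(u)$. Apply (4.11) to $F=\psi(s\,\delta v)$, and integrate against $ds/s$ over $0<s<rn^{-1/2}$, where $r\le1$. By (4.12), the right integrand is $\psi(s\,\delta v)e^{-s\delta v}+O(ns^2)$. In the limit,
$$
E\,\Psi\big(\min\{\eta,\,r[t_1]_+\}\big)=E\int_0^{r[t_1]_+}\Psi'(u)e^{-u}\,du+O(r^2).
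$$
Letting $r\downarrow0$ gives
$$
E[\Psi(\eta);\,t_1=\infty]=P(t_1=\infty)\int_0^\infty\Psi'(u)e^{-u}\,du .
$$
So $\eta$ is standard exponential given $t_1=\infty$. On this event, $T(\hat A)/\hat\tau\to\infty$ and $\hat a_1T(\hat A)/\hat\tau\to\eta$. The normal tail expansion gives $\hat U\to1-e^{-\eta}$, which is uniform. This proves (3.4).

*Step 6: Size and comparison.* Since $\hat U$ is asymptotically uniform, Lemma 1(i) gives
$$
1/\hat a_1=O_p(1+|T(\hat A)|/\hat\tau)=O_p(V^{1/2}).
$$
The same lemma then gives $\hat q=O_p(V^{1/2})$, which proves (3.5).

The limiting coverage of $C_n^0$ is $P(t_1<\infty,\;y\le z_\alpha)$. Because $g$ is nondecreasing and $\int\phi g=1$, this is at most $\alpha$. Equality forces $P(t_1=\infty)=0$ and $g\equiv1$ almost surely. Then $a=\infty$, so $\hat q\to z_\alpha$. Conversely, if $\hat q\to z_\alpha$, the two balls have the same limiting coverage, because $y$ has a density. ∎

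For Theorem 3.2, call a quadratic $\epsilon\cdot Q\epsilon+\ell\cdot\epsilon+\text{const}$ *regular* if $\|Q\|\le C$ and $|\ell|\le Cn^{1/2}$. The dimension is at most $Cn$, so a regular quadratic has variance $O(n)$.

**Lemma 2.** *For $A\in\mathcal A$, let $Y_A$ and $Z_A$ be regular, with $EZ_A=0$ and $\tau_A^2=\operatorname{Var}Z_A\ge n/2$. Suppose that $Y_A$ has an almost surely unique minimizer. For fixed $A$, put*
$$
t=Z_A/\tau_A,\qquad G_B=Y_B-Y_A,\qquad c_B=\operatorname{Cov}(G_B,t),
$$
$$
1/a_1=\max_{B\ne A}[c_B]_+/G_B,\qquad 1/a_2=\max_{B\ne A}[-c_B]_+/G_B ,
$$
*and then evaluate these quantities at the minimizing $A$. For $\gamma>0$ and $\eta=H^2/\gamma+H^{3/2}n^{-1/2}$,*
$$
\sup_{0\le u\le1}\big|P\{U(t;a_1,a_2)\le u\}-u\big|\le P\Big(\min_{B\ne A}G_B<\gamma\Big)+C\eta .
$$

*Proof.* We may assume that $\eta$ is small. Write $Z_A=\epsilon\cdot u_A-\operatorname{tr}Q_A$, where $u_A=Q_A\epsilon+\ell_A$. For regular $f$, the quadratic $u_A\cdot\nabla f$ is regular and has mean $\operatorname{Cov}(Z_A,f)$. Also $E|u_A|^2+\operatorname{tr}Q_A^2=\tau_A^2$.

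Let $\mathcal G$ be the event that $\min G_B\ge\gamma$ and that all of $Z_A$, $|u_A|^2$, $u_A\cdot\nabla Z_A$ and $u_A\cdot\nabla Y_B$ lie within $C(nH)^{1/2}$ of their means. By (4.3), the latter requirements fail with probability at most $1/n$. On $\mathcal G$ we have $|t|\le K=CH^{1/2}$, and we take $K^2\ge H$.

Let $A$ be the minimizer and let $|s|\le4K$. Put $\epsilon^*=\epsilon+su_A/\tau_A$, and mark values at $\epsilon^*$ with a star. Let $\gamma_0$ denote the density of $\epsilon$. On $\mathcal G$, expansion of the quadratics and of $\log\det(I+sQ_A/\tau_A)$ gives
$$
G_B^*=G_B+sc_B+O(H),\qquad t^*=t+s+O(Hn^{-1/2}), \tag{4.16}
$$
$$
\phi(t+s)\gamma_0(\epsilon)\,d\epsilon=e^{O(\eta)}\phi(t^*-s)\gamma_0(\epsilon^*)\,d\epsilon^* . \tag{4.17}
$$

Define the interval
$$
J=\{y:G_B+(y-t)c_B>0\text{ for all }B\ne A\}=(t-a_1,t+a_2),
$$
and define $J^*$ likewise. Since $|c_B|\le Cn^{1/2}$, the linear functions defining $J^*$ differ by $O(H)$ from those defining $J$. Thus $J^*$ arises from $J$ by multiplying $a_1$ and $a_2$ by factors $1+O(H/\gamma)$. Write $\Phi(J)$ for normal measure. Lemma 1(ii) gives
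$$
\Phi(J\triangle J^*)\le C\eta\,\Phi(J). \tag{4.18}
$$

Now draw $s$ with conditional density $\phi(t+s)/\Phi(J)$ on $(-a_1,a_2)$. The variable $W=\Phi(J\cap(-\infty,t+s])/\Phi(J)$ is exactly uniform. Call $(\epsilon,s)$ *good* if $\epsilon\in\mathcal G$, $|s|\le4K$, and $s/(1-C_1H/\gamma)\in(-a_1,a_2)$, where $C_1$ is a large constant. By Lemma 1(ii), the pair is good except with probability $P(\mathcal G^c)+C\eta$.

For a good pair, $G_B+sc_B\ge C_1H$. By (4.16), $A$ is still the minimizer at $\epsilon^*$, and $t^*-s\in J^*$. Within distance $1/K$ of $t+s$ we have
$$
\phi/\Phi(J)\le C\{K+1/(a_1+a_2)\}\le C(K+n^{1/2}/\gamma).
$$
Together with (4.16) and (4.18), this shows that $U^*=W+O(\eta)$.

Finally, change variables by (4.17), separately for each $A$ and $s$. For any Borel set $\mathcal B$,
$$
P(\text{good},\,\epsilon^*\in\mathcal B)\le e^{C\eta}\int_{\mathcal B}\Big\{\int_{t^*-s\in J^*}\frac{\phi(t^*-s)}{\Phi(J^*)}\,ds\Big\}\gamma_0(\epsilon^*)\,d\epsilon^*=e^{C\eta}P(\epsilon\in\mathcal B).
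$$
Take $\mathcal B=\{U\le u\}$ and then its complement. ∎

**Proof of Theorem 3.2.** Here $H=o(n^{1/9})$ and $V\le CH$. Under D1, write $S=X\cdot MX$ and $S_0=\epsilon\cdot M\epsilon$. Then
$$
\|M\|\le C/n,\quad |M\xi|=o(n^{-3/4}),\quad 2\operatorname{tr}M^2=3/n+O(n^{-2}),\quad S-S_0=o_p(n^{-1/2}),
$$
and $M_{ii}=1/(n-1)$ except at the two ends. Under D0 and D2, put $S_0=S$.

*Step 1: Separation.* The random penalty separates the winner from the runner-up, as in the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Given the data and the other $\zeta_B$, a set $A$ wins when $\zeta_A$ exceeds a threshold. It exceeds that threshold by $u$ with at least $e^{-u}$ times this probability. Summing over $A$ gives $P(\min G_B\le u\theta S)\le u$. Thus $1/\min G_B=O_p(1/\theta)$.

Also $\max\zeta_A\le2H$ with probability at least $1-1/n$. On that event the $\tilde R(A)$ are regular, conditionally on $\zeta$. Apply Lemma 2 conditionally, with $Y_A=\tilde R(A)$ and $\gamma=H\theta^{1/2}$, and then average over $\zeta$. Since $H^2=o(\theta)$, the pivot is asymptotically uniform for every admissible family $\{Z_A\}$. We use two such families.

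*Step 2: Distant competitors have large gaps.* Let
$$
P_A=\sum_{i\in A}(X_i^2-EX_i^2)-\sum_{i\in A^c}(X_i^2-EX_i^2),\qquad Z_A=P_A+\operatorname{Cov}(P_A,S)\sum_{i<n}\epsilon_i\epsilon_{i+1}.
$$
The coefficient $\operatorname{Cov}(P_A,S)$ is $2\kappa+o(1)$ under D1 and zero otherwise. The last sum is uncorrelated with every $X_i^2$, and under D1 it has covariance $-1$ with $S$. Hence $\operatorname{Cov}(Z_A,S)=0$, and
$$
\operatorname{Cov}(Z_A,G_B)=\sum_{i\in A\triangle B}(2+4\xi_i^2)\in[2D,4D].
$$
For this family, $a_2=\infty$ and $1/a_1$ has the same order as
$$
\Omega=\max_{B\ne\tilde A}\frac{D(\tilde A,B)}{n^{1/2}G_B}.
$$
Lemma 1(i) and (4.4) now give
$$
\Omega=O_p(V^{1/2}). \tag{4.29'}
$$

*Step 3: The estimated margins.* Now let $Z_A$ be the expression (4.1) with $S_0$ in place of $S$. It is centered, and $T(A)-Z_A=o_p(n^{1/2})$ uniformly in $A$. Its variance is
$$
\tau_A^2=n(2+k\kappa^2)+4|\xi_{A^c}|^2+O(1).
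$$
By (4.3), $S\tau_{\tilde A}/\hat\tau=1+O_p((H/n)^{1/2})$. Further,
$$
\operatorname{Cov}(Z_A,X_i^2)=2-4(1+\xi_i^2)1\{i\notin A\}-\kappa n\operatorname{Cov}(S_0,X_i^2).
$$
Under D1, $\operatorname{Cov}(S_0,X_i^2)=2M_{ii}$ and $\operatorname{Cov}(Z_A,S)=-\kappa+O(n^{-1/4})$. Otherwise these two covariances are $0$ and $-h$. In every case, (4.2) gives
$$
\operatorname{Cov}(Z_A,G_B)=2(1+h)\bar e+4\sum_{i\in B\setminus A}(1+\xi_i^2)+O(n^{-1/4}D+\theta H).
$$
On the other hand, at $A=\tilde A$,
$$
N_B=(1+h)\{G_B+2S\bar e+O_p(\theta H)\}+4|X_{B\setminus A}|^2 .
$$
By (4.3), the last two displays differ by at most $C(G_B+n^{-1/4}D)+O_p((nH)^{1/2})$, uniformly in $B$. Divide by $n^{1/2}G_B$, and use Steps 1 and 2 together with $\theta\le n^{1/4}$. For $j=1,2$, we obtain
$$
1/a_j\le C\Omega+o_p(1),\qquad |1/\hat a_j-1/a_j|=O_p(H^{1/2}/\theta). \tag{4.19}
$$
By Lemma 1(ii) with $K=CH^{1/2}$, replacing $a_j$ by $\hat a_j$ changes the pivot by $O_p(H^2/\theta)=o_p(1)$.

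*Step 4: Return to $\hat A$.* If $\hat A\ne\tilde A$, then $G_{\hat A}\le\theta S\max\zeta_A=O_p(\theta H)$. Step 2 gives
$$
D(\tilde A,\hat A)=O_p(n^{1/2}\theta H^{3/2}).
$$
Since $\operatorname{Var}(Z_A-Z_B)\le CD$, (4.3) applied to all pairs yields
$$
|Z_{\hat A}-Z_{\tilde A}|=O_p\{(n^{1/2}\theta H^{5/2})^{1/2}+H\}=o_p(n^{1/2}).
$$
Hence $T(\hat A)/\hat\tau=Z_{\tilde A}/\tau_{\tilde A}+o_p(1)$. By Lemma 1(i), $\hat U$ is asymptotically uniform, which proves (3.4). Step 2, (4.19) and Lemma 1(i) give $\hat q=O_p(V^{1/2})$, which proves (3.5).

*Step 5: A unique minimizer.* Under Condition C1 of Beran (1994), his Theorem 2.1, in its $C_p$ version, states that $n^{-1}\hat R$ converges uniformly in probability to the continuous limiting risk on a compact class. His Lemma 1 states that $n^{-1/2}\sum_A(\epsilon_i^2-1)$ and $n^{-1/2}\sum_A\xi_i\epsilon_i$ converge weakly, in supremum norm, to Gaussian processes with continuous paths.

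The set $\tilde A$ minimizes $\hat R$ up to $o_p(n)$, so it converges to the unique minimizer $A_0$. For the family in Step 2, $t$ therefore differs by $o_p(1)$ from its value at $A_0$, and is asymptotically standard normal. Now
$$
\Phi(t)-U(t;a_1,\infty)=\frac{\{1-\Phi(t)\}\Phi(t-a_1)}{1-\Phi(t-a_1)}\ge0,
$$
and both terms on the left are asymptotically uniform. Their difference must tend to zero in probability. Thus $a_1\to\infty$ and $\Omega\to0$ in probability. By (4.19), both $\hat a_j$ tend to infinity, and $\hat q\to z_\alpha$. ∎

## REFERENCES

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* **139**, 305-358.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528-551.

Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

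Beran, R. (1994). Bootstrap variable-selection and confidence sets. Manuscript dated 29 November 1994, University of California, Berkeley.

Beran, R. (1996). Confidence sets centered at $C_p$-estimators. *Ann. Inst. Statist. Math.* **48**, 1-15.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826-1856.

Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202-228.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* **116**, 845-857.

Lee, J.D., Sun, D.L., Sun, Y. and Taylor, J.E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44**, 907-927.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001-1008.

Mikkelsen, F.R. and Hansen, N.R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **54**, 819-841.

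Mulmuley, K., Vazirani, U.V. and Vazirani, V.V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105-113.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

Rohde, A. and Dümbgen, L. (2013). Statistical inference for the optimal approximating model. *Probab. Theory Related Fields* **155**, 839-865.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Statist.* **44**, 480-499.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Yang, F., Barber, R.F., Jain, P. and Lafferty, J. (2016). Selective inference for group-sparse linear models. *Adv. Neural Inf. Process. Syst.* **29**.
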